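# Distilling decision trees from weak linear probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà showed that a neural network computing a decision tree can be distilled into an explicit tree if the indicator of every node is exactly a low-norm linear function of the network's representation. For general input distributions, that algorithm takes time exponential in the depth.

We show that far less is needed. It suffices that, for each node, some linear probe improves on the zero predictor by a constant fraction $\beta$ of its squared error, for example by one percent. Under this hypothesis we distill in polynomial time, for every depth and every input distribution, with no norm bound and no increase in tree size. The guarantee is agnostic. The probes may be scored on uniform inputs or on the data with bit-flip noise of rate $p$. The exponent of the runtime is $O(\log(1/\beta)/p)$, and we prove that this is optimal up to a constant factor under the randomized Exponential Time Hypothesis.

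## 1 Introduction

We study the extraction of a decision tree from a trained network, in the PAC-distillation framework of Boix-Adserà [Boi24]. The network computes $f:\{0,1\}^d\to\{0,1\}$ and exposes a representation $\varphi:\{0,1\}^d\to\mathbb R^m$, such as its hidden activations. The goal is a small tree that approximates $f$ on an unknown distribution $\mathcal D$.

With access to $f$ alone this problem is NP-hard [KST23]. The main theorem of [Boi24] (Theorem 3.6) avoids this barrier through the *linear representation hypothesis* (LRH). It assumes that $f$ is a tree of size $s$ and depth $r$, and that the indicator of each node equals $w\cdot\varphi(x)$ at every input, for some $\|w\|\le\tau$. It then distills in time

$$\mathrm{poly}\big(d,\,m,\,s,\,2^r,\,\tau,\,\max_x\|\varphi(x)\|,\,1/\epsilon,\,\log(1/\delta)\big),$$

and the factor $2^r$ can be dropped when $\mathcal D$ is uniform. Two questions remain.

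1. *Probes of trained networks are not exact. How accurate must they be for distillation to succeed?*
2. *At that accuracy, can the exponential dependence on depth be avoided?*

### 1.1 Contributions

We answer both questions.

- **Distillation from weak probes.** Any constant advantage over the zero predictor gives polynomial-time distillation at any depth; see Section 3.
- **A packing bound for weakly represented conjunctions.** An $m$-dimensional space of functions has constant correlation with only $\mathrm{poly}(m,d)$ conjunctions, of all lengths together; see Lemma 3.2.
- **A matching lower bound.** The exponent of the runtime is optimal up to a constant factor; see Section 4.

> **Informal Theorem.** Suppose a network computes a size-$s$ decision tree, and a linear probe explains 1% of the variance of each internal node's indicator on uniform inputs. Then a tree of size at most $s$ that equals the network *on every input* can be found in time $\mathrm{poly}(d,m,s)$.
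>
> If the probes are instead scored on samples of an arbitrary $\mathcal D$ with 1% of the bits flipped, then a tree of size at most $s$ with error $\epsilon$ on $\mathcal D$ can be found in time $\mathrm{poly}(d,m,s,1/\epsilon)$.

| | [Boi24, Theorem 3.6] | Theorem 3.1 |
|---|---|---|
| Probe for a node | exact at every input | $R^2\ge\beta$, any constant $\beta>0$ |
| Norms of $w$ and $\varphi$ | enter the runtime | unrestricted |
| Cost of depth $r$, general $\mathcal D$ | $2^{O(r)}$ | polynomial |
| Source function | a decision tree | arbitrary (agnostic guarantee) |

**Remark 1.1 (Why a new packing bound is needed).** Lemma 3.8 of [Boi24] counts the $k$-literal conjunctions that a representation approximates. It is stated for squared error $2^{-k-2}$, but its proof uses squared error $2^{-2k-4}$. The stated form fails: affine functions approximate all $4\binom d2$ two-literal conjunctions with squared error $1/16$, whereas the lemma allows only $O(d)$ of them. Using the smaller tolerance repairs the theorem of [Boi24]. That tolerance, however, asks for *relative* error $2^{-k-4}$ at depth $k$. We allow relative error $0.99$ at every depth.

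### 1.2 Related work

**Distillation under the LRH.** We keep the two-phase plan of [Boi24]: search for candidate nodes, then assemble a tree by dynamic programming [GLR99, MR02]. Le and Weber [LW26] extend that plan to graph algorithms. They also assume exact representation, and their runtime is exponential in the depth. An approximate LRH is defined in [Boi24, Appendix A], but no guarantee is proved for it.

**Learning decision trees.** From random examples, trees can be learned in time $d^{O(\log s)}$, with a larger output tree [EH89]. With queries and uniform inputs, they can be properly learned to constant error in time $\mathrm{poly}(d)\,s^{O(\log\log s)}$ [BLQT22]. Our lower bound uses the amplified edge-indicator function from the NP-hardness proof of [KST23]. What we add is a polynomial-size network that weakly represents a small tree for it.

**Dimension bounds.** The spectrum of a Gram matrix is a standard tool for showing that a subspace cannot approximate many functions [KMS20, ABM22]. Those bounds use extreme eigenvalues, whereas we use a Schatten norm of order close to $1$. To control it we adapt King's block-matrix application of the Lieb–Thirring inequality [Kin03]. A runtime of the form $d^{O(\log(1/\beta))}$ also appears in agnostic tomography of stabilizer product states [GIKL24], a relative of the case $m=1$.

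### 1.3 Notation

Assume $d\ge2$. A *clause* $S$ is a set of literals on distinct variables, and $\mathrm{AND}_S$ is their conjunction. Its *successors* are the clauses obtained by adding one literal. For a distribution $\mu$, write $\mu(S)=\mathbb E_\mu[\mathrm{AND}_S]$.

Trees do not repeat a variable along a path. We identify a node with the clause of its path from the root, and size counts all nodes. Let $\mathrm{error}(T)=\mathbb P_{x\sim\mathcal D}[T(x)\ne f(x)]$.

For $X\succeq0$, let $\|X\|_q=(\operatorname{tr}X^q)^{1/q}$. Let $\Lambda_m(X)$ be the sum of its $m$ largest eigenvalues, or of all of them if there are fewer. An unsubscripted matrix norm is the operator norm.

Evaluations of $f$ and $\varphi$, arithmetic operations and biased coin flips take unit time. The only numerical subroutine is least squares, so the bit cost is also polynomial for rational data.

## 2 The weak linear representation hypothesis

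Probes are scored on a *reference distribution* $\mu$, which need not be $\mathcal D$. We require it to be locally smooth in the sense of [AFK13].

> **Definition 2.1 (Smooth distribution).** Let $0<p\le1/2$. A distribution $\mu$ on $\{0,1\}^d$ is *$p$-smooth* if $\mu(x)\ge p\,(\mu(x)+\mu(x'))$ whenever $x,x'$ differ in one coordinate.

Such a distribution has full support, and each bit takes each value with probability at least $p$ given all the other bits. Let $\mu_z$ be the product distribution obtained by flipping each bit of $z$ with probability $p$. It is $p$-smooth. The condition is linear in $\mu$, so the noisy data distribution $\mathcal D_p=\mathbb E_{z\sim\mathcal D}[\mu_z]$ is $p$-smooth for every $\mathcal D$.

> **Definition 2.2 (Weak LRH).** The *score* of a clause $S$ is
> $$R^2_\mu(S)=1-\frac{\min_{w\in\mathbb R^m}\mathbb E_\mu[(w\cdot\varphi(x)-\mathrm{AND}_S(x))^2]}{\mu(S)}.$$
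> A tree satisfies the *$(\beta,\mu)$-weak LRH* if $R^2_\mu(S)\ge\beta$ for each of its internal nodes $S$ other than the root.

The denominator is the error of the probe $w=0$. If $\varphi$ has a constant coordinate, the score is at least the usual fraction of variance explained. The LRH of [Boi24] gives score $1$ for every smooth $\mu$.

We will use the geometric form of the score. Let $\psi_S=\mathrm{AND}_S/\sqrt{\mu(S)}$, a unit vector in $L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto the span of the coordinates $\varphi_1,\dots,\varphi_m$. Then

$$R^2_\mu(S)=\|\Pi\psi_S\|^2.$$

## 3 Polynomial-time distillation under the weak LRH

We treat three choices of reference distribution.

- **(A)** $\mu$ is a known $p$-smooth product distribution, such as the uniform one, and $\mathcal D$ is arbitrary.
- **(B)** $\mu=\mathcal D_p$, and $\mathcal D$ is arbitrary.
- **(C)** $\mu=\mathcal D$, an unknown $p$-smooth distribution.

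> **Theorem 3.1 (Weakly represented trees can be efficiently distilled).** Let $p,\beta\in(0,1/2]$ and $\epsilon,\delta\in(0,1)$, and put
> $$L=\big(m\,d^{\ln(1/\beta)}\big)^{1/p}.$$
> Let $f$ and $\varphi$ be arbitrary. Let $\mathcal T$ be the set of trees of size at most $s$ and depth at most $r$ that satisfy the $(\beta,\mu)$-weak LRH.
>
> 1. In each of (A), (B) and (C), there is an algorithm that runs in time $\mathrm{poly}(L,s,1/\epsilon,\log(1/\delta))$ and returns a tree $\hat T$ of size at most $s$ and depth at most $r$. With probability at least $1-\delta$,
> $$\mathrm{error}(\hat T)\le\min_{T\in\mathcal T}\mathrm{error}(T)+\epsilon.$$
> 2. In (A), suppose that some $T\in\mathcal T$ computes $f$. Then a tree of size at most $s$ and depth at most $r$ that equals $f$ everywhere can be found with probability at least $1-\delta$, in time $\mathrm{poly}(L,s,\log(1/\delta))$ and with no samples from $\mathcal D$.

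The algorithms are given the numerical parameters, and the polynomials have absolute degree. In (A), part 1 uses $O((s\log d+\log(1/\delta))/\epsilon^2)$ samples. In (C), the network is evaluated only on random samples from $\mathcal D$.

**Significance of this result.** For constant $\beta$ and $p$, the runtime is polynomial in all other parameters. The theorem contains the guarantee of [Boi24]: under the exact LRH, apply part 2 with uniform $\mu$ and $p=\beta=1/2$. In particular, the polynomial dependence on depth asked for in [Boi24, Section 6] is achievable, even when the probes miss most of every node.

### 3.1 Proof of Theorem 3.1

The key step is a bound on the number of clauses with a nontrivial score. We state it for Gram matrices, so that it can also be applied to empirical scores. For a set $\mathcal A$ of clauses, let $G_{\mathcal A}=(\langle\psi_S,\psi_{S'}\rangle)_{S,S'\in\mathcal A}$.

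> **Lemma 3.2 (Few conjunctions correlate with a subspace).** Let $\mu$ be $p$-smooth and $\gamma\in(0,1]$. If $\Lambda_m(G_{\mathcal A})\ge\gamma|\mathcal A|$, then
> $$|\mathcal A|\le\Gamma(\gamma):=e^6\Big(\frac m\gamma\,d^{\,2\ln(1/\gamma)}\Big)^{10/p}.$$
> In particular, at most $\Gamma(\gamma)$ clauses have $R^2_\mu(S)\ge\gamma$.

The proof is in Appendix A.1. The largest eigenvalue cannot give this bound: under the uniform distribution, positive $k$-clauses have pairwise inner products at least $2^{-k}$, however many there are. We instead split $\mathcal A$ according to whether a variable appears positively, negatively or not at all. Smoothness puts the three parts in subspaces at a definite angle to one another. Each split then reduces a Schatten norm according to the entropy of the split, and these savings add up over the variables.

Set $M=\Gamma(\beta/30)$. Since $p,\beta\le1/2$ and $d\ge2$, each of $M$, $m$, $d$ and $1/\beta$ is at most $L^{O(1)}$.

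A deep node has exponentially small mass, so its score cannot be estimated by plain sampling. We therefore probe a whole list of clauses on one weighted sample.

> **Definition 3.3.** A *$\kappa$-sampler* for a list $\mathcal L$ of clauses generates a random pair $(x,\omega)\in\{0,1\}^d\times[0,\infty)$ such that:
>
> - **(S1)** $\mathbb E[\omega\,\mathbf 1(x=y)]\le\mu(y)$ for all $y$, with equality if $y$ satisfies some clause of $\mathcal L$;
> - **(S2)** $\omega\,\mathrm{AND}_S(x)\le\kappa\,\mu(S)$ always, for every $S\in\mathcal L$.

> **Lemma 3.4 (Samplers).** Let $|\mathcal L|=N\ge1$. In (A) there is an $N$-sampler. In (B) and (C) there is an $(N/\theta)$-sampler, provided $\mathcal D(S)\ge\theta$ for all $S\in\mathcal L$. A draw takes $\mathrm{poly}(N,d)$ time.

*Proof.* In (A) we sample from a union of subcubes, as in [KL83]. Choose $S\in\mathcal L$ uniformly, draw $x$ from $\mu$ conditioned on $S$, and set

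$$\omega=N\Big/\sum_{S'\in\mathcal L}\frac{\mathrm{AND}_{S'}(x)}{\mu(S')}.$$

This weight is $\mu(x)$ divided by the probability of drawing $x$, which gives (S1). Keeping one term of the sum gives (S2).

In (B), draw $z\sim\mathcal D$ and run the same procedure for $\mu_z$. Averaging over $z$ gives (S1). Since $\mu(S)\ge\mathcal D(S)(1-p)^{|S|}$,

$$\omega\,\mathrm{AND}_S(x)\le N\mu_z(S)\le N(1-p)^{|S|}\le N\mu(S)/\theta.$$

In (C), take $x\sim\mathcal D$ and $\omega=1$. ∎

> **Lemma 3.5 (Pruning subroutine).** Given a list $\mathcal L$ of $N$ clauses, a $\kappa$-sampler and an integer $J$, a subroutine $\mathrm{Prune}$ runs in time $\mathrm{poly}(N,\kappa,d,m,1/\beta,J)$ and returns at most $JM$ clauses of $\mathcal L$. Each fixed $S\in\mathcal L$ with $R^2_\mu(S)\ge\beta$ is returned with probability at least $1-2^{-J}$.

The proof is in Appendix A.2. The subroutine may keep some clauses of low score, which is harmless because its output is short. Its bounds on time and output size hold even if the sampler is invalid.

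We may assume $1\le r\le d$.

> **Algorithm 1.** Set $\theta=\epsilon/(4s)$, $J=\lceil\log_2(3s/\delta)\rceil$ and $\mathcal P_0=\{\emptyset\}$.
>
> *Phase 1: find candidate nodes.* For $i=1,\dots,r-1$:
>
> 1. Let $\mathcal L_i$ consist of all successors of clauses in $\mathcal P_{i-1}$.
> 2. In (B) and (C) only, estimate $\mathcal D(S)$ to within $\theta/2$ for each $S\in\mathcal L_i$. Delete $S$ if its estimate is below $3\theta/2$.
> 3. Let $\mathcal P_i=\mathrm{Prune}(\mathcal L_i)$, using fresh draws from the sampler of Lemma 3.4. An empty list stays empty.
>
> *Phase 2: assemble a tree.* Let $\mathcal P=\bigcup_i\mathcal P_i$.
>
> 4. Choose a test set $Q$ as described below, and label it by $f$.
> 5. Among trees of size at most $s$ whose internal nodes lie in $\mathcal P$, return one with the fewest mistakes on $Q$.

**Details for Phase 1.** We always have $|\mathcal P_i|\le JM$ and $|\mathcal L_i|\le2dJM$. By Hoeffding's inequality, $O(\theta^{-2}\log(rdJM/\delta))$ fresh samples per level make all estimates in step 2 accurate, except with probability $\delta/3$. So Phase 1 meets the time bound. When the estimates are accurate, every surviving clause has $\mathcal D(S)\ge\theta$, and the sampler is valid.

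Fix $T\in\mathcal T$ of minimum error. In (A), call every node of $T$ *heavy*. In (B) and (C), call a node heavy if $\mathcal D(S)\ge2\theta$. Ancestors of heavy nodes are heavy, and accurate estimates never delete a heavy node.

Consider a heavy internal node at depth $i\ge1$. Condition on any history in which its parent is in $\mathcal P_{i-1}$ and the estimates at level $i$ are accurate. By Lemma 3.5, the node is missing from $\mathcal P_i$ with probability at most $2^{-J}\le\delta/(3s)$. A union bound and induction on depth show that, with probability at least $1-2\delta/3$,

$$\mathcal P\text{ contains every heavy internal node of }T.\tag{3.1}$$

**Details for Phase 2.** Let $\mathcal S$ consist of $\mathcal P$ and all its successors. For $S\in\mathcal S$ and $1\le k\le s$, consider subtrees rooted at $S$ with at most $k$ nodes and with internal nodes in $\mathcal P$. Let $\mathrm{opt}(S,k)$ be the fewest mistakes that such a subtree makes on the points of $Q$ satisfying $S$. It is the minimum of the cost of the better leaf label and, if $S\in\mathcal P$, the values

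$$\mathrm{opt}(S\cup\{x_j\},k_1)+\mathrm{opt}(S\cup\{\neg x_j\},k_2),$$

over variables $x_j$ not in $S$ and $k_1,k_2\ge1$ with $k_1+k_2=k-1$. This recursion implements step 5 in time $\mathrm{poly}(|\mathcal S|,|Q|,d,s)$. Clauses in $\mathcal P$ have at most $r-1$ literals, so the output has depth at most $r$.

*Part 1.* Let $Q$ consist of $O((s\log d+\log(1/\delta))/\epsilon^2)$ samples from $\mathcal D$. There are at most $(d+3)^s$ trees of size at most $s$. Except with probability $\delta/3$, all their empirical errors are therefore within $\epsilon/4$ of their true errors.

Form $T'$ from $T$ by replacing each topmost non-heavy internal node with a leaf. This increases the error by at most $2\theta s=\epsilon/2$. By (3.1), $T'$ is a candidate in step 5. Hence

$$\mathrm{error}(\hat T)\le\mathrm{error}(T')+\epsilon/2\le\mathrm{error}(T)+\epsilon.$$

*Part 2.* Apply the analysis of Phase 1 to a tree $T\in\mathcal T$ that computes $f$. In (A), that phase uses neither $\mathcal D$ nor $\epsilon$. For each pair $S,S'\in\mathcal S$ with a common satisfying point, put one such point in $Q$.

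By (3.1), $T$ is a candidate in step 5, so $\hat T$ makes no mistakes on $Q$. Any input $x$ reaches a leaf $S\in\mathcal S$ of $T$ and a leaf $S'\in\mathcal S$ of $\hat T$. Some $x'\in Q$ satisfies both clauses, and so

$$\hat T(x)=\hat T(x')=f(x')=T(x')=T(x)=f(x).\qquad∎$$

## 4 The exponent is optimal

Theorem 3.1 gives runtime $(dms/\epsilon)^{O(\ln(1/\beta)/p)}$ for constant $\delta$. We match this under the randomized Exponential Time Hypothesis (ETH). This states that, for some $\eta>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{\eta n})$.

> **Theorem 4.1 (Matching lower bound).** Assume randomized ETH. There are absolute constants $c,C>0$ such that the following holds for all fixed $p,\beta\in(0,1/2]$ with $\ln(1/\beta)/p\ge C$. In each of (A) and (B), no algorithm achieves part 1 of Theorem 3.1 with $\delta=1/3$ in time
> $$O\big((dms/\epsilon)^{c\ln(1/\beta)/p}\big).$$
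> This remains true if some tree in $\mathcal T$ computes $f$, and the algorithm is given the weights of a one-hidden-layer ReLU network with output $f$ and hidden layer $\varphi$.

*Proof.* We use a standard consequence of ETH (cf. [CHKX06]). There is $c_0>0$ such that, for each large fixed $k$, no bounded-error algorithm detects an independent set of size $k$ in an $n$-vertex graph in time $O(n^{c_0k})$.

To recall why, split a 3-SAT instance with $h$ constraints into $k$ groups. Make a vertex for each satisfying assignment of each group. Join two vertices if they conflict or belong to the same group. The graph has at most $k8^{\lceil h/k\rceil}$ vertices, and it has an independent $k$-set exactly when the instance is satisfiable. By sparsification [IPZ01], ETH forces time $2^{\Omega(h)}$.

**The instance.** Take a graph $([n],E)$ with $E\neq\emptyset$, and set

$$k=\lfloor\ln(1/\beta)/(2p)\rfloor,\qquad \ell=2n^3+1.$$

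Then $(1-p)^k\ge e^{-2pk}\ge\beta$. Each vertex $v$ has a block of variables $B_v=\{y_v,u_{v,1},\dots,u_{v,\ell}\}$. Following [KST23], let $f=1$ exactly when $\{v:y_v=1\}$ is an edge $\{a,b\}$ and all variables in $B_a\cup B_b$ equal $1$.

For $e=\{a,b\}$, let $x^e$ have ones exactly on $B_a\cup B_b$. Let $W$ consist of the points $x^e$ and the points obtained from them by changing a single $1$ to $0$. Let $\mathcal D$ be uniform on $W$, and set

$$\epsilon=\frac1{2|W|},\qquad I=\ell(|E|+n-k)+2n^3,\qquad s=2I+1,\qquad r=d.$$

The hidden layer has a neuron $\mathrm{AND}_S$ for every clause $S$ of the following form. For some $j$, the clause fixes $y_1,\dots,y_j$ with at most three ones. In at most two blocks, it also sets an initial segment of the $u$-variables to $1$. It fixes nothing else.

Each conjunction is one ReLU, and $f$ is a sum of $|E|$ of these neurons. The network can be built in time $n^{O(1)}$, and $dms/\epsilon\le n^{O(1)}$, with absolute exponents.

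**If there is an independent set $A$ of size $k$.** Consider the following tree, which outputs $0$ as soon as a queried $u$-variable is $0$.

1. Query $y_v$ for $v\notin A$ in increasing order, until some $y_a=1$. Output $0$ if there is none.
2. Query $u_{a,1},\dots,u_{a,\ell}$.
3. Query the remaining $y$-variables in increasing order. Output $0$ on finding a third $y$-variable equal to $1$.
4. Output $0$ unless the ones of $y$ form an edge $\{a,b\}$. If they do, query $u_{b,1},\dots,u_{b,\ell}$ and output $1$ if all are $1$.

Since $A$ contains no edge, this tree computes $f$. A node of stage 3 is determined by $a$, the queried variable, and the position of the second one, if any. The four stages therefore have at most $n$, $\ell(n-k)$, $n^3$ and $\ell|E|$ internal nodes. The total is at most $I$, so the size is at most $s$.

Let $S$ be a non-root internal node, and let $j$ be the largest index of a $y$-variable that it fixes. The set $U=\{v\le j:S\text{ does not fix }y_v\}$ is contained in $A$. Also, $S$ sets at most two $y$-variables to $1$. Hence

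$$g=\mathrm{AND}_S\cdot\mathbf 1\Big(\sum_{v\in U}y_v\le1\Big)$$

is a sum of $|U|+1$ hidden neurons.

Suppose $z$ has at most one $1$ among the variables $y_v$ with $v\in A$. Under $\mu_z$ conditioned on $S$, the variables $y_v$ with $v\in U$ all agree with $z$ with probability at least $(1-p)^k$. In that case $g=1$. Thus

$$\mathbb E_{\mu_z}[(g-\mathrm{AND}_S)^2]\le\big(1-(1-p)^k\big)\mu_z(S)\le(1-\beta)\mu_z(S).$$

Taking $z=0$ proves the weak LRH in (A), with $\mu=\mu_0$. Every $z\in W$ also qualifies, because $A$ is independent. Since $g$ does not depend on $z$, averaging over $z\sim\mathcal D$ proves the weak LRH in (B).

**If there is no independent set of size $k$.** We reprove the size bound of [KST23] for the set $W$. A tree that is correct on $W$ must, on input $x^e$, query every variable in both blocks of $e$. Let $a(e)$ be the endpoint whose block gives the first answer $1$, and let $b(e)$ be the other endpoint. The set $K=\{a(e):e\in E\}$ is a vertex cover, so $|K|\ge n-k+1$.

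Label each internal node by a pair of blocks. The first is the block of the first positive literal on the path to its $1$-child. The second is the block of the variable it queries. The path of $x^e$ contains $\ell+1$ nodes labeled $(a(e),b(e))$ and $\ell+1$ nodes labeled $(a(e),a(e))$. Over all edges this gives $|E|+|K|$ distinct labels. The tree therefore has at least $(\ell+1)(|E|+n-k+1)>I$ internal nodes, and its size exceeds $s$.

**Conclusion.** Run the supposed distiller up to its time bound. Accept if it returns a tree of size at most $s$ that is correct on $W$. Error at most $\epsilon$ means correctness on all of $W$, so this decides the independent set problem with bounded error. As $\ln(1/\beta)/p\le4k$, the time is $n^{O(1+ck)}$. This is a contradiction for small $c$ and large $C$. ∎

**Remark 4.2 (Some smoothness is necessary).** In this construction $g=\mathrm{AND}_S$ on the whole support of $\mathcal D$, for any value of $k$. So if probes are scored on an arbitrary $\mathcal D$ with no noise, distillation is NP-hard under randomized reductions, even when every internal node has a probe of zero error.

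## 5 Extensions and future directions

- *Larger output trees.* Theorem 4.1 concerns output size at most $s$ and inverse-polynomial error. Can the dependence on $1/\beta$ be made polynomial if size $\mathrm{poly}(s)$ is allowed?
- *Uniform data.* The lower bound uses a non-uniform $\mathcal D$. The best dependence on $\beta$ for uniform $\mathcal D$ is not determined here.
- *Practical performance.* The constants in our exponents are large and have not been optimized. We have not tested Algorithm 1 on trained networks.

## A Deferred technical proofs

We use four standard matrix facts; see [Bha97].

- **Lieb–Thirring** ([LT76], in the form of [Kin03, eq. (19)]). For $Y\succeq0$, any $F$ and $q\ge1$, we have $\operatorname{tr}(FYF^\top)^q\le\operatorname{tr}\big((F^\top F)^qY^q\big)$.
- **Löwner–Heinz.** If $0\preceq X\preceq Y$ and $0<t\le1$, then $X^t\preceq Y^t$.
- **Ky Fan.** If $X\succeq0$ and $P$ is an orthogonal projection of rank at most $m$, then $\operatorname{tr}(PX)\le\Lambda_m(X)$.
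- **Weyl.** The ordered eigenvalues of symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$ each.

The matrix $\sum_iv_iv_i^\top$ has the same nonzero eigenvalues as the Gram matrix $G$ of the vectors $v_i$. Ky Fan's inequality therefore gives

$$\sum_i\|Pv_i\|^2\le\Lambda_m(G).\tag{A.1}$$

### A.1 Proof of the packing bound, Lemma 3.2

Set

$$t=\frac1{2\ln d}\in(0,1),\qquad q=1+t,\qquad\alpha=\frac tq=1-\frac1q,\qquad\lambda=\frac{p\alpha}{10}.$$

Write $H$ for Shannon entropy in nats. We first analyze a single split.

> **Claim A.1.** Let $P_0,P_1,P_*$ be orthogonal projections with $\|P_aP_c\|^2\le1-p$ for $a\ne c$. Let $X_a=P_aX_aP_a\succeq0$, not all zero. Put $Z=\sum_a\|X_a\|_q$ and $\nu_a=\|X_a\|_q/Z$. Then
> $$\ln\Big\|\sum_aX_a\Big\|_q\le\ln Z-\lambda H(\nu)+6\lambda/d.$$

*Proof.* Rescale so that $Z=1$, and omit indices with $\nu_a=0$. Let $F$ be the block row with blocks $\sqrt{\nu_a}P_a$. Let $Y$ be block diagonal with blocks $X_a/\nu_a$. Then

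$$FYF^\top=\sum_aX_a,\qquad V:=FF^\top=\sum_a\nu_aP_a.$$

By the singular value decomposition, $(F^\top F)^q=F^\top V^tF$. The diagonal blocks of this matrix are $\nu_aP_aV^tP_a$. Each diagonal block of $Y^q$ is positive semidefinite with trace $1$. So Lieb–Thirring gives

$$\operatorname{tr}\Big(\sum_aX_a\Big)^q\le\sum_a\nu_a\|P_aV^tP_a\|.$$

Let $c$ maximize $\nu_c$, and let $b=1-\nu_c\le2/3$. Then $V\preceq(1-b)P_c+bI=P_c+b(I-P_c)$. By Löwner–Heinz,

$$V^t\preceq P_c+b^t(I-P_c)=b^tI+(1-b^t)P_c.$$

Thus $\|P_cV^tP_c\|\le1$, and for $a\ne c$,

$$\|P_aV^tP_a\|\le b^t+(1-b^t)(1-p)=1-p(1-b^t).$$

The indices $a\neq c$ have total weight $b$, so

$$\operatorname{tr}\Big(\sum_aX_a\Big)^q\le1-pb(1-b^t)\le\exp\big(-pb(1-b^t)\big).\tag{A.2}$$

It remains to compare $b(1-b^t)$ with the entropy. Since $b\le2/3$ and $1+\ln2\le5\ln(3/2)$,

$$H(\nu)\le(1-b)\ln\frac1{1-b}+b\ln\frac2b\le b\ln\frac1b+(1+\ln2)b\le6b\ln\frac1b.$$

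If $b\ge d^{-2}$, then $u=t\ln(1/b)\le1$ and $1-b^t=1-e^{-u}\ge0.6u$. Hence $b(1-b^t)\ge tH(\nu)/10$.

If $b<d^{-2}$, then $H(\nu)\le12(\ln d)/d^2\le6/d$, because $b\ln(1/b)$ increases on $[0,1/e]$.

In both cases,

$$b(1-b^t)\ge\frac t{10}\big(H(\nu)-6/d\big).$$

Substitute this into (A.2), take logarithms and divide by $q$. ∎

*Proof of Lemma 3.2.* Work in an orthonormal basis of $L^2(\mu)$. For a coordinate $i$ and $a\in\{0,1\}$, let $\mathcal H_{i,a}$ be the space of functions that vanish unless $x_i=a$. Let $\mathcal H_{i,*}$ be the space of functions that do not depend on $x_i$.

The spaces $\mathcal H_{i,0}$ and $\mathcal H_{i,1}$ are orthogonal. For $a\in\{0,1\}$, $g\in\mathcal H_{i,a}$ and $h\in\mathcal H_{i,*}$, Cauchy–Schwarz and smoothness give

$$\langle g,h\rangle^2\le\|g\|^2\,\mathbb E_\mu[h^2\,\mathbf 1(x_i=a)]\le(1-p)\|g\|^2\|h\|^2.$$

So the projections onto these three spaces satisfy the hypothesis of Claim A.1.

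Encode each clause as a word in $\{0,1,*\}^d$, where $*$ marks an absent variable. For a word $\sigma$ of length $i$, let $N_\sigma$ be the number of clauses in $\mathcal A$ with prefix $\sigma$. Let $X_\sigma$ be the sum of $\psi_S\psi_S^\top$ over those clauses. We prove by downward induction on $i$ that

$$\|X_\sigma\|_q\le e^{6\lambda(1-i/d)}N_\sigma^{1-\lambda}.\tag{A.3}$$

This is immediate if $N_\sigma=0$ or $i=d$. Otherwise $X_\sigma=\sum_aX_{\sigma a}$, and the range of $X_{\sigma a}$ lies in $\mathcal H_{i+1,a}$. Define $Z$ and $\nu$ as in Claim A.1. Summing over the $a$ with $\nu_a>0$,

$$\begin{aligned}
\ln Z-H(\nu)&=\sum_a\nu_a\ln\|X_{\sigma a}\|_q\\
&\le6\lambda\Big(1-\frac{i+1}d\Big)+(1-\lambda)\sum_a\nu_a\ln N_{\sigma a}\\
&\le6\lambda\Big(1-\frac{i+1}d\Big)+(1-\lambda)\big(\ln N_\sigma-H(\nu)\big).
\end{aligned}$$

The first inequality is the induction hypothesis. The second is Jensen's inequality, in the form $\sum_a\nu_a\ln(N_{\sigma a}/\nu_a)\le\ln N_\sigma$. Rearranging,

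$$\ln Z-\lambda H(\nu)\le6\lambda\Big(1-\frac{i+1}d\Big)+(1-\lambda)\ln N_\sigma.$$

Claim A.1 now gives (A.3).

Take $\sigma$ to be the empty word, and let $N=|\mathcal A|$. Hölder's inequality for the eigenvalues gives

$$\gamma N\le\Lambda_m(G_{\mathcal A})\le m^\alpha\|G_{\mathcal A}\|_q\le m^\alpha e^{6\lambda}N^{1-\lambda}.$$

Therefore $N\le e^6(m\gamma^{-1/\alpha})^{10/p}$. This equals $\Gamma(\gamma)$, because $1/\alpha=1+2\ln d$. The last assertion of the lemma follows from (A.1) with $P=\Pi$. ∎

### A.2 Proof of the pruning subroutine, Lemma 3.5

The subroutine runs $J$ independent rounds and returns the union of their outputs.

**One round.** Draw $n=\lceil10^5\kappa N^2/\beta^2\rceil$ pairs $(x^{(j)},\omega_j)$ from the sampler. To each function $g$ associate the vector

$$\hat g=\big(\sqrt{\omega_j/n}\;g(x^{(j)})\big)_{j\le n}\in\mathbb R^n.$$

Let $\hat\Pi$ be the orthogonal projection onto the span of $\hat\varphi_1,\dots,\hat\varphi_m$, and let

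$$\mathcal A=\Big\{S\in\mathcal L:\ \|\hat\Pi\hat\psi_S\|^2\ge\frac\beta{20}\|\hat\psi_S\|^2\Big\}.$$

The condition is unchanged if $\psi_S$ is replaced by $\mathrm{AND}_S$. It can therefore be checked by weighted least squares, without knowing $\mu(S)$. The round outputs $\mathcal A$ if $|\mathcal A|\le M$, and outputs nothing otherwise.

The bounds on time and output size are immediate. Fix $S\in\mathcal L$ with $R^2_\mu(S)\ge\beta$. It suffices to show that a round outputs $S$ with probability at least $1/2$.

**Concentration.** Let $h$ be any fixed unit vector in $L^2(\mu)$, and let $S'\in\mathcal L$. By (S1), $\mathbb E[\omega h(x)\psi_{S'}(x)]=\langle h,\psi_{S'}\rangle$. By (S2), $\omega\psi_{S'}(x)^2\le\kappa$. Using (S1) again,

$$\mathbb E[\omega^2h(x)^2\psi_{S'}(x)^2]\le\kappa\,\mathbb E[\omega h(x)^2]\le\kappa.$$

Consequently,

$$\mathbb E\big[(\langle\hat h,\hat\psi_{S'}\rangle-\langle h,\psi_{S'}\rangle)^2\big]\le\kappa/n,\qquad\mathbb E\|\hat h\|^2\le1.\tag{A.4}$$

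No pointwise bound on $h$ was used. This is why the norms of $w$ and $\varphi$ play no role.

Let $g=\Pi\psi_S/\|\Pi\psi_S\|$, so that $\langle g,\psi_S\rangle\ge\sqrt\beta$. Let $\hat G_{\mathcal L}$ be the Gram matrix of the vectors $\hat\psi_{S'}$ for $S'\in\mathcal L$. By (A.4) and Markov's inequality:

- the Frobenius bound $\|\hat G_{\mathcal L}-G_{\mathcal L}\|_F\le\beta/100$ fails with probability at most $10^4N^2\kappa/(n\beta^2)\le0.1$;
- the bound $\langle\hat g,\hat\psi_S\rangle\ge\sqrt\beta/2$ fails with probability at most $4\kappa/(n\beta)\le0.01$;
- the bound $\|\hat g\|^2\le4$ fails with probability at most $0.25$.

All three hold with probability more than $1/2$, and we assume that they do. The first implies $0.99\le\|\hat\psi_{S'}\|^2\le1.01$ for every $S'\in\mathcal L$.

**The clause $S$ is accepted.** The vector $\hat g$ lies in the range of $\hat\Pi$. Hence

$$\|\hat\Pi\hat\psi_S\|^2\ge\frac{\langle\hat g,\hat\psi_S\rangle^2}{\|\hat g\|^2}\ge\frac\beta{16}\ge\frac\beta{20}\|\hat\psi_S\|^2,$$

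and $S\in\mathcal A$.

**Few clauses are accepted.** By (A.1) and the definition of $\mathcal A$, the principal submatrix $\hat G_{\mathcal A}$ satisfies $\Lambda_m(\hat G_{\mathcal A})\ge0.99\,\beta|\mathcal A|/20$. By Weyl's inequality, each of its $|\mathcal A|$ eigenvalues is within $\beta/100$ of the corresponding eigenvalue of $G_{\mathcal A}$. So

$$\Lambda_m(G_{\mathcal A})\ge\Big(\frac{0.99}{20}-\frac1{100}\Big)\beta|\mathcal A|\ge\frac\beta{30}|\mathcal A|.$$

Lemma 3.2 gives $|\mathcal A|\le M$. The round therefore outputs $\mathcal A$, which contains $S$. ∎
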